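# Bag Labels Can Tell Where Attention Falls: Minimax Evidence Grounding for Heterogeneous MIL

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple instance learning (MIL) models weight the instances of a bag, and these weights are read as evidence. Whether they fall on the true evidence is normally checked with instance annotations. We ask how many bag labels can replace such annotations. In our model, a positive bag is the union of a nuisance bag and an independent evidence bag, each with an arbitrary unknown law. Given $m$ bags of at most $n$ instances, the share of weight on the evidence can be estimated at the fully supervised rate $m^{-1/2}$ for softmax and for retained transport mass against fixed supports. For entmax, the minimax error is $\min\{\log n,m^{1/4}\}/\sqrt m$, up to powers of $\log m$. In both cases, bag labels suffice to select a nearly best scorer from a class, although recovering the evidence distribution is ill-posed. Bag-specific supports behave differently. Anchoring the weights to the bag's own proxy can require a power of $n$ bags, and general contextual weights require $n^{\Theta(k)}$ bags for sparse evidence of size $k$.

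## 1 Introduction

Attention-based MIL predicts a bag label from a weighted summary of instances [2, 3]. Kim, Kang, and Seo [1] use three kinds of weights for heterogeneous bags: softmax attention, sparse entmax supports [4], and the mass that unbalanced optimal transport (UOT) retains against bag-specific proxies. Their goal is to put weight on the true evidence. They also caution that bag-level supervision may not identify that evidence.

We study the statistical question behind this caution. The *evidence share* of a weighting rule is the expected weight that it gives to evidence instances. It is also called attention correctness, and is computed from instance annotations [5, 6]. Can it be measured and maximized from bag labels alone, and at what cost?

Two natural approaches fail. Comparing mean instance counts between positive and negative bags can have error of order $n/\sqrt m$ under dependent nuisance. Recovering the law of the evidence is a deconvolution problem with unknown noise. We show that the evidence share is much easier to estimate than this law, provided that instances are scored separately before normalization.

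**Contributions.**

- We prove that softmax weights can be evaluated and learned at the fully supervised rate. We assume no realizability, no known witness rate, and no independence within the nuisance or within the evidence.
- We determine the minimax rate for entmax, jointly in bag size and sample size, up to powers of $\log m$. This is the main result. Its upper bound covers every threshold normalization.
- We show that own-bag anchoring can force polynomial dependence on the bag size, and we find the order of the exponent for arbitrary contextual rules.

## 2 Related Work

**Instance-level guarantees in MIL.** Sabato and Tishby [7] allow arbitrary dependence, but their guarantees concern bag prediction. Blum and Kalai [8] learn instance concepts from i.i.d. instances. Peng and Zhang [9] estimate instance risk from i.i.d. instances with a known class prior. Doran and Ray [10] allow conditionally i.i.d. bags labeled by an instance concept, and Kozdoba et al. [11] analyze separable data at the population level. Jang and Kwon [12] ask which pooling architectures inherit instance learnability from bag learnability. Applebaum et al. [13] learn from attribution sets of i.i.d. instances, with bounds polynomial in the effective set size. Hashimoto et al. [14] test individual high-attention instances. To our knowledge, no earlier result gives agnostic rates for attention correctness under arbitrarily dependent nuisance.

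**Detection and localization.** Observer models in radiology derive localization accuracy from the ROC curve when the observer reports the most suspicious location [15, 16]. Swensson's model [16] makes essentially our independence assumption. The population identity behind Theorem 1 is this classical relation combined with the Gumbel representation of softmax [17]. What we add there is the uniform rate. The relation concerns a single maximum and does not give the entmax result.

**Deconvolution.** Clark [18] gives inversion formulas for superposed point processes, and we use a variant in Theorem 4. Deconvolution can have logarithmic rates even with known noise [19]. We borrow the regularized division of empirical transforms from the unknown-noise setting [20].

## 3 Evidence Share in Heterogeneous MIL

### 3.1 Problem Setup

A bag is a finite multiset, and $+$ denotes union. Let $X$ be a nonempty random nuisance bag, and let $S$ be an independent, possibly empty, evidence bag. We observe $m$ negative bags distributed as $X$ and $m$ positive bags distributed as

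$$Y=X+S.$$

All observed bags are independent. The laws of $X$ and $S$ are arbitrary, and their supports may overlap.

A *weighting rule* $w$ gives the instances of each bag nonnegative weights with sum one, with equal weights for identical copies. Its evidence share and minimax error are

$$A(w)=\mathbb E\sum_{s\in S}w(s\mid X+S),\qquad \mathcal E_w(m,n)=\inf_{\hat A}\ \sup\ \mathbb E|\hat A-A(w)|.$$

Here, the supremum is over all laws of $X$ and $S$ with $|Y|\le n$. With instance labels, a sample mean has error at most $m^{-1/2}$ for every rule.

### 3.2 Threshold Rules

A *link* is a continuous nondecreasing function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(-\infty)=0$ and $\varphi(\infty)=\infty$. For a real-valued scorer $f$, define

$$D_B(t)=\sum_{y\in B}\varphi(f(y)+t),\qquad w_f(y\mid B)=\varphi(f(y)+t_B),\qquad D_B(t_B)=1. \tag{1}$$

The weights do not depend on which solution $t_B$ is used. We write $A(f)=A(w_f)$. Softmax has $\varphi=\exp$. For $\alpha>1$, $\alpha$-entmax has $\varphi(u)=((\alpha-1)u)_+^{1/(\alpha-1)}$.

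The *random-budget* version draws $\zeta\sim\mathrm{Gamma}(2,1)$, solves $D_B(t)=\zeta$, and divides the weights by $\zeta$. This leaves softmax unchanged. For entmax, it multiplies the temperature by $\zeta^{\alpha-1}$.

### 3.3 Retained Transport Mass

Consider UOT with a uniform source prior, source penalty $\rho$, and entropy parameter $\varepsilon$. The mass retained by an instance $y$ is proportional to $\kappa(y)^{\varepsilon/(\rho+\varepsilon)}$, where $\kappa$ is its compatibility with the proxies [1, Proposition 2]. If the proxies and target scalings are fixed, normalized retained mass is therefore a softmax rule. So is the exponentiated version used in [1].

If the only target is the bag's own proxy, normalized retained mass is the *self-anchored rule*

$$w(y\mid B)\propto\exp\big(\langle h(y),\bar p(B)\rangle/\tau\big),\qquad \tau=\rho+\varepsilon. \tag{2}$$

Here, $h$ is a unit-norm embedding, and $\bar p(B)$ is the normalized sum of embeddings weighted by the entmax of a salience score.

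## 4 From Bag Labels to Instance Influence

Throughout, $m\ge3$, $n\ge2$, and $C,c$ denote positive absolute constants.

### 4.1 Softmax Needs No Instance Labels

Give each observed instance an independent noise $g_y$ with $\mathbb P(g_y\le u)=e^{-\varphi(-u)}$. For softmax, this is Gumbel noise. Score each bag by $M_f(B)=\max_{y\in B}(f(y)+g_y)$, and define

$$\hat A(f)=1-\frac1m\sum_{j=1}^m\min\Big\{1,\frac{N_j(f)}{j}\Big\}. \tag{3}$$

Here, $N_j(f)$ counts the positive bags whose score is at most the $j$-th smallest negative score.

**Theorem 1 (Supervised rate).** *Use softmax, or the random-budget version of any threshold rule. For a finite class $\mathcal F$, put $V=\log(e|\mathcal F|)$. Then, with no restriction on bag sizes,*

$$\mathbb E\sup_{f\in\mathcal F}|\hat A(f)-A(f)|\le C\sqrt{V/m}.$$

*The same holds with $V=d\log(2n)$ if $|Y|\le n$ and $\mathcal F$ is closed under adding constants and has pseudo-dimension $d$.*

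Maximizing (3) thus loses $O(\sqrt{V/m})$ in expected evidence share. For finite classes, instance labels cannot improve this order in general, since bags with two instances already encode agnostic binary classification.

The synthetic benchmarks of [1] have no pure nuisance bags. Another class can serve as the control.

**Corollary 1 (Impure controls).** *Use softmax, and replace the negative bags by copies of $X+S'$, where $S'$ may depend on $X$. Let $\eta_f$ be the expected weight that $w_f$ gives to $S'$. A maximizer $\hat f$ of (3) satisfies*

$$\mathbb E A(\hat f)\ge\sup_{f\in\mathcal F}\big[A(f)-\eta_f\log(e^2/\eta_f)\big]-C\sqrt{V/m}.$$

This also covers fixed-size bags in which independent evidence displaces some nuisance instances $S'$.

### 4.2 Sparse Supports Cost a Logarithm of the Bag Size

**Theorem 2 (Minimax rate for entmax).** *Every threshold rule satisfies*

$$\mathcal E_w(m,n)\le C(\log m)^{5}\,\frac{\min\{\log n,\ m^{1/4}\}}{\sqrt m}.$$

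*For $\alpha$-entmax with $\alpha>1$ and $f(x)=x$ on $\mathbb R$, all $n\ge2$, and all $m\ge m_0(\alpha)$,*

$$\mathcal E_w(m,n)\ge c_\alpha(\log m)^{-5/2}\,\frac{\min\{\log n,\ m^{1/4}\}}{\sqrt m}.$$

Accuracy $\delta$ therefore takes $\delta^{-2}\min\{\log^2n,\delta^{-2}\}$ bags, up to powers of $\log(1/\delta)$. For bags of polynomial size, this is the supervised cost up to logarithms. Uniformly over all sizes, the exponent is four, compared with two for softmax. By Theorem 1, a random temperature restores exponent two while keeping exact sparsity.

Theorem 2 also gives a learning guarantee for a finite class. Split the data into $b=\lceil8\log(m|\mathcal F|)\rceil$ blocks and take the median estimate for each scorer. By Markov's and Hoeffding's inequalities, each median is within four times the blockwise error bound, except with probability $e^{-b/8}$. Maximizing the medians thus has expected loss at most

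$$C\log n\,(\log m)^5\sqrt{\log(m|\mathcal F|)/m}.$$

The proof expresses the share through $\int p\,dq$, where $p$ and $q$ are complex Laplace transforms of $D_X$ and $D_S$. Only $p$ and $pq$ are observable. Division by $p$ is unstable because $p$ can circle the origin many times at a small radius. We decompose the integral over a binary tree of score intervals and apply Stokes' theorem at each node. Every division is then paired with a logarithmic derivative of a bounded holomorphic function, whose integral is small. The lower bound builds bags in which $p$ and $q$ circle in opposite directions, so that their product hides the motion.

### 4.3 Bag-Specific Supports Cost a Power of the Bag Size

**Theorem 3 (Own-bag anchoring).** *Let $m\le cn^{1/5}$ and $\tau\le1/(2\log n)$. For some embedding and salience score, the self-anchored rule (2) has $\mathcal E_w(m,n)\ge1/30$.*

**Theorem 4 (Arbitrary context).** *Restrict the model to $|S|\le k$.*

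1. *Every weighting rule has minimax error at most $C(4en)^k\sqrt{k/m}$.*
2. *If $k\ge3$ and $m\le(cn/k^2)^{k/8}$, some rule has minimax error at least $c$.*

The lower bounds also apply to choosing between two rules (Remark 1).

Sharing a transport problem across bags does not cause this difficulty. Suppose that weights are computed from the pooled instances of $Y$ and a negative bag $X'$, without using bag membership. Since $X$ and $X'$ are exchangeable, the weight of $Y$ minus the weight of $X'$ is unbiased for the weight of $S$ in the pool. This is the target–decoy principle [21]. Own-bag proxies break that symmetry.

### 4.4 Summary

Table 1: Worst-case number of bags needed to estimate the evidence share within $\delta$. With instance labels, $O(\delta^{-2})$ bags always suffice.

| Weighting rule | Number of bags |
|---|---|
| Softmax, or retained mass with fixed supports | $\Theta(\delta^{-2})$ |
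| Entmax | $\tilde\Theta(\delta^{-2}\min\{\log^2n,\delta^{-2}\})$ |
| Self-anchored retained mass, small constant $\delta$ | $\Omega(n^{1/5})$ |
| Arbitrary, small constant $\delta$, $3\le k\le n^{1/3}$ | $n^{\Theta(k)}$ |

## 5 Conclusion

When evidence is added independently to a nuisance bag, bag labels reveal how much attention falls on it. For softmax, they are as efficient as instance labels. For entmax, the error grows by about $\min\{\log n,m^{1/4}\}$, and this loss is necessary. Once scores depend on the bag's own proxy, the required sample can grow as a power of the bag size.

## 6 Limitations

The nuisance law must be the same across labels, and the evidence must be independent of the nuisance. Effects shared by both, such as slide staining, are not covered. The results concern the average evidence share and do not certify a single heatmap. We do not address optimization over scorers and report no experiments. The powers of $\log m$ in Theorem 2 do not match, and its $m^{-1/4}$ regime needs extremely large bags. Theorem 3 uses one support, a high-dimensional embedding, and a low temperature. It does not show that the method of [1] fails on real data.

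## A Appendix Roadmap and Scope

Appendix B gives two analytic lemmas. Appendix C proves Theorem 1 and Corollary 1. Appendices D and E prove the two halves of Theorem 2, and Appendix F proves Theorems 3 and 4. Auxiliary notation is local to each proof, and suprema are assumed measurable.

The lower bounds use Le Cam's two-point inequality. If two equally likely hypotheses have target values $\Delta$ apart and data laws at total variation distance $v$, every estimator has average error at least $\Delta(1-v)/2$.

## B Mathematical Prerequisites

### B.1 A transform of the evidence share

**Setup.** Let $D_X,D_S$ be independent, continuous, nondecreasing random functions on an interval, both starting from zero. Let $s(c)$ be the value of $D_S$ when $D_X+D_S$ reaches $c$, or its final value if this never happens. Put $a(c)=\mathbb Es(c)$. For the functions in (1), $a(1)=A(f)$. For $\lambda=1+i\xi$, define

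$$p(t)=\mathbb Ee^{-\lambda D_X(t)},\qquad q(t)=\mathbb Ee^{-\lambda D_S(t)},\qquad H(\lambda)=-\int p\,dq.$$

Each path $t\mapsto e^{-\lambda D(t)}$ has total variation at most $|\lambda|$. So do $p$, $q$, and their empirical versions.

**Lemma 1 (Transform and inversion).** *We have $H(\lambda)=\lambda^2\int_0^\infty e^{-\lambda c}a(c)\,dc$. If $\mathbb E|\hat H(\lambda)-H(\lambda)|\le\delta|\lambda|$ for all $|\xi|\le m$, then*

$$\hat A=\operatorname{Re}\frac1{2\pi}\int_{-m}^m\Big(1-\frac{|\xi|}m\Big)\frac{e^\lambda\hat H(\lambda)}{\lambda^2}\,d\xi$$

*satisfies $\mathbb E|\hat A-a(1)|\le C(\delta+1/m)\log m$.*

*Proof.* The function $s$ is nondecreasing and 1-Lipschitz, with $s(0)=0$. Integration by parts, the substitution $c=D_X+D_S$, and independence give

$$\lambda^2\int_0^\infty e^{-\lambda c}a(c)\,dc=\lambda\,\mathbb E\int e^{-\lambda(D_X+D_S)}\,dD_S=-\int p\,dq.$$

The function $g(c)=e^{-c}a(c)$, extended by zero to $c<0$, is bounded and 1-Lipschitz. Its Fourier transform is $H(\lambda)/\lambda^2$. With $H$ in place of $\hat H$, the estimator is $e$ times the Fejér mean of $g$ at $1$. The Fejér kernel is at most $C\min\{m,1/(mu^2)\}$, so the approximation error is at most $C\log m/m$. Replacing $H$ by $\hat H$ costs at most $C\delta\int_{-m}^m|\lambda|^{-1}d\xi\le C\delta\log m$. □

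### B.2 A truncated logarithmic derivative

For $|\xi|\le m$, let $\gamma$ be the polygonal path $0\to|\lambda|\to|\lambda|+i\xi\to\lambda$. Put $\eta=m^{-1/2}$.

**Lemma 2 (Path bounds).**

1. *For $\Delta\ge0$, $\int_\gamma\Delta|e^{-\Delta z}|\,|dz|\le3\min\{1,|\lambda|\Delta\}$.*
2. *If $h$ is entire, with $|h|\le1$ and $|h'|\le n$ on $\operatorname{Re}z\ge0$, then*

$$\int_\gamma\frac{|h'|}{\max\{|h|,\eta\}}\,|dz|\le\Lambda:=C\log(nm)\log^2m.$$

*Proof.* For (1), each horizontal segment contributes at most one, and the vertical segment contributes at most $\Delta|\lambda|e^{-\Delta|\lambda|}\le1$. Also, $\gamma$ has length at most $3|\lambda|$.

For (2), the initial segment $[0,\eta/n]$ contributes at most one. Cut the rest into $O(\log(nm))$ straight pieces, each inside a disc $|z-z_0|\le\frac12\operatorname{Re}z_0$.

Fix one piece. The $j$-th Taylor coefficient of $h$ at $z_0$ has modulus at most $(\operatorname{Re}z_0)^{-j}$. Hence a Taylor polynomial $h_d$ of degree $d=O(\log m)$ satisfies $|h-h_d|\le\eta$ on the piece and $\int|h'-h_d'|\,|dz|\le\eta$. The piece contributes at most

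$$1+2\int\frac{|h_d'|}{\max\{|h_d|,\eta\}}\,|dz|.$$

Along the piece, $\operatorname{Re}h_d$ and $\operatorname{Im}h_d$ are real polynomials with values in $[-2,2]$. Each has at most $d$ intervals of monotonicity. The last integral is therefore at most

$$2d\int_{-2}^2\frac{du}{\max\{|u|,\eta\}}\le C\log^2m.$$

Summing over the pieces proves the claim. □

## C Softmax and Random Budgets

**Proof of Theorem 1.**

*Step 1: the population identity.* Let $F$, $G$, and $F_+=FG$ be the distribution functions of $M_f(X)$, $M_f(S)$, and $M_f(Y)$, with $M_f(\emptyset)=-\infty$. Given $B$, the event $M_f(B)\le u$ has probability $e^{-D_B(-u)}$. Thus $F(u)=p(-u)$ and $G(u)=q(-u)$ at $\lambda=1$. By Lemma 1, the random-budget share is

$$\mathbb E\frac{a(\zeta)}\zeta=\int_0^\infty e^{-c}a(c)\,dc=H(1)=1-\int G\,dF.$$

The estimator (3) equals $1-\int\hat G\,d\hat F$, where $\hat F,\hat F_+$ are the empirical distribution functions and $\hat G=\min\{1,\hat F_+/\hat F\}$.

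*Step 2: local deviations.* The sets $\{M_f\le u\}$ of noise-augmented bags have VC dimension $O(V)$. For finite $\mathcal F$, they form $|\mathcal F|$ chains. In the other case, use [7, Theorem 6]: applying a fixed Boolean bag function to a class of VC dimension $d$ gives dimension at most $\max\{16,2d\log_2(2en)\}$.

We use the following standard inequality [22]. For a class of VC dimension $O(V)$ whose sets have probability at most $v$, the expected supremum of the empirical deviation is at most

$$C\Big(\sqrt{Vv\log(e/v)/m}+V\log(e/v)/m\Big). \tag{4}$$

Let $Z(v)$ be the supremum of $|\hat F-F|(u)+|\hat F_+-F_+|(u)$ over all $f,u$ with $F(u)\le v$. Since $F_+\le F$, the expression (4) bounds $\mathbb EZ(v)$.

*Step 3: summation over scales.* As $G$ is monotone with values in $[0,1]$, we have $|\int G\,d(\hat F-F)|\le Z(1)$. Wherever $\hat F>0$,

$$|\hat G-G|\,F\le|\hat F_+-G\hat F|+|\hat F-F|\le|\hat F_+-F_+|+2|\hat F-F|.$$

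On $\{v/2<F\le v\}$, this gives $|\hat G-G|\le\min\{1,4Z(v)/v\}$. That set has empirical mass at most $v+Z(v)$, so it contributes at most $5Z(v)$ to $\int|\hat G-G|\,d\hat F$.

We may assume $V\le m$. Choose a dyadic $v_0\le1$ within a factor two of $\sqrt{V/m}$. The set $\{F\le v_0\}$ contributes at most $v_0+Z(v_0)$. Summing (4) over dyadic $v\in[v_0,1]$ gives $O(v_0+v_0^2\log^2(e/v_0))=O(v_0)$. □

**Proof of Corollary 1.** Let $\hat A'$ use the controls $X_j+S_j'$. Let $\hat A$ use their hidden parts $X_j$, with the same noise. Adding $S'_j$ can only increase the control order statistics, so $\hat A'\le\hat A$.

Fix $f$, and let $\iota$ be the fraction of control scores that change. The Gumbel representation gives $\mathbb E\iota=\eta_f$. The new empirical distribution function satisfies $\hat F-\iota\le\hat F'\le\hat F$. At an unchanged score,

$$\hat G'-\hat G\le1-\hat F'/\hat F\le\min\{1,\iota/\hat F\}.$$

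Therefore

$$\hat A(f)-\hat A'(f)\le\iota+\int_0^1\min\{1,\iota/u\}\,du=\iota\log(e^2/\iota).$$

Now use $\hat A(\hat f)\ge\hat A'(\hat f)\ge\hat A'(f)$, Theorem 1, and Jensen's inequality. □

## D Upper Bounds for Threshold Rules

We construct two estimators. The better of their bounds gives the first half of Theorem 2.

### D.1 A bound independent of the bag size

**Proposition 1.** *Every threshold rule has $\mathcal E_w(m,n)\le Cm^{-1/4}(\log m)^{5/4}$.*

*Proof.* Fix $|\xi|\le m$. Let $\hat p$ and $\hat r$ be the averages of $e^{-\lambda D_B(t)}$ over negative and positive bags, and put

$$\hat\delta=\sup_t\big(|\hat p-p|+|\hat r-pq|\big).$$

Given either sample, the curve $t\mapsto(e^{-\lambda D_{B_j}(t)})_{j\le m}$ has $\ell_1$ length at most $2m^2$. It is therefore covered by $2m^2+1$ balls of $\ell_1$ radius one. Symmetrization and the finite-class Rademacher bound give $\mathbb E\hat\delta\le C\kappa^2$, where $\kappa=(\log m/m)^{1/4}$.

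Let $\Psi(z)=z(1-\kappa/|z|)_+$ be soft thresholding, which is 1-Lipschitz. Since $p(\infty)=0$, we have $H=1+\int q\,dp$. Define

$$\hat H=1+\int\frac{\hat r}{\hat p}\,d\Psi(\hat p).$$

The measure $d\Psi(\hat p)$ has total variation at most $|\lambda|$. It is carried by $\{|\hat p|\ge\kappa\}$, where $|\hat r/\hat p-q|\le\hat\delta/\kappa$. Moreover, $|\Psi(\hat p)-p|\le\kappa+\hat\delta$ everywhere. Integrating $\int q\,d(\Psi(\hat p)-p)$ by parts gives

$$|\hat H-H|\le|\lambda|\hat\delta/\kappa+(\kappa+\hat\delta)(2+|\lambda|).$$

The expectation is at most $C\kappa|\lambda|$, and Lemma 1 completes the proof. □

### D.2 A nearly parametric bound

**Proposition 2.** *Every threshold rule has $\mathcal E_w(m,n)\le C\log(nm)(\log m)^4/\sqrt m$.*

*Proof.* We use three independent samples of $m$ negative bags, which changes only constants. Replace $\varphi$ by $\min\{\varphi,1\}$. The weights are unchanged, and now $D_B\le n$.

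*Step 1: discretize the score axis.* For each bag $X_j$ of the first sample, draw a point with distribution function $\min\{1,D_{X_j}(\cdot)\}$. These points cut $[-\infty,\infty]$ into $m+1$ intervals, called leaves. Condition on them. For an interval $I=(s,t]$, write $\Delta_IB=D_B(t)-D_B(s)$.

On each leaf, replace $D_B$ by $D_B(s)+u\Delta_IB$ with $0\le u\le1$. This operation is additive over bags. Let $\bar A$ and $H$ be the share and transform of the interpolated functions.

Let $x_I,y_I$ be the increments of $\min\{1,D_X\}$ and $\min\{1,D_S\}$ on $I$. On the leaf where $D_Y$ first reaches one, both versions divide the remaining budget $b=1-D_Y(s)$ between $X$ and $S$. Their evidence weights differ by at most

$$\min\{b,\Delta_IX,\Delta_IS\}\le\min\{x_I,y_I\}.$$

By independence and $\sum_Iy_I\le1$,

$$|A-\bar A|^2\le\sum_I\mathbb Ex_I\,\mathbb Ey_I\le\max_I\mathbb Ex_I.$$

The numbers $\mathbb Ex_I$ are distributed as the spacings of $m$ uniform points. Averaging over the first sample gives

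$$\mathbb E|A-\bar A|\le C\sqrt{\log m/m}. \tag{5}$$

*Step 2: decompose over a tree.* Fix $|\xi|\le m$. Merge adjacent leaves into a binary tree of depth $O(\log m)$. For a node $I$ with left endpoint $s$, put

$$H_I=-\int_\gamma\mathbb Ee^{-\lambda D_X(s)-z\Delta_IX}\ d_z\,\mathbb Ee^{-\lambda D_S(s)-z\Delta_IS}.$$

The integrand is entire, so $\gamma$ may be replaced by the segment from $0$ to $\lambda$. Hence $H=\sum_{\text{leaves}}H_I$.

For an internal node $I$ with consecutive children $I_1,I_2$, define

$$e_B(z_1,z_2)=\exp\big(-\lambda D_B(s)-z_1\Delta_{I_1}B-z_2\Delta_{I_2}B\big).$$

Let $P=\mathbb Ee_X$, $Q=\mathbb Ee_S$, and $R=\mathbb Ee_Y=PQ$. Subscripts $1,2$ on these functions denote partial derivatives.

The quantities $H_{I_1}$, $H_{I_2}$, and $H_I$ integrate $-P\,dQ$ along $z_2=0$, along $z_1=\lambda$, and along $z_1=z_2$. These three paths bound the surface

$$T=\{(\gamma(u_1),\gamma(u_2)):0\le u_2\le u_1\le1\}.$$

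Stokes' theorem gives $H_{I_1}+H_{I_2}-H_I=-\iint_T(P_1Q_2-P_2Q_1)\,dz_1dz_2$. Summing over the tree,

$$H=H_{\mathrm{root}}-\sum_{I\text{ internal}}\iint_T(P_1Q_2-P_2Q_1)\,dz_1dz_2. \tag{6}$$

The unknown $Q$ is removed by the identity

$$P\,(P_1Q_2-P_2Q_1)=P_1R_2-P_2R_1. \tag{7}$$

*Step 3: deterministic bounds.* Put $\ell_I(B)=3e^{-D_B(s)}\min\{1,|\lambda|\Delta_IB\}\le3$. For $j=1,2$, Lemma 2(1) gives

$$\int_\gamma\ \sup_{z_{3-j}\in\gamma}|\partial_je_B|\ |dz_j|\le\ell_I(B). \tag{8}$$

Nodes of equal depth are disjoint, and $\ell_I(B)\le6|\lambda|(e^{-D_B(s)}-e^{-D_B(t)})$. Thus

$$\sum_I\ell_I(B)\le L:=C|\lambda|\log m. \tag{9}$$

Write $P_*=\max\{|P|,\eta\}$. Apply Lemma 2(2), and then use $|R_j|\le|P_j|+|P||Q_j|$. For every value of the other variable on $\gamma$,

$$\int_\gamma\frac{|P_j|}{P_*}|dz_j|\le\Lambda,\qquad\int_\gamma\frac{|R_j|}{P_*}|dz_j|\le\Lambda+3. \tag{10}$$

*Step 4: a regularized inverse.* Let $\tilde P$ be the average of $e_B$ over the second negative sample. Put

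$$\tilde P_*=\max\{|\tilde P|,\eta\},\qquad K=\overline{\tilde P}\big/\tilde P_*^{\,2}.$$

At a fixed point, $Z=1+|\tilde P-P|/\eta$ satisfies $\mathbb EZ^2\le4$ and $P_*\le Z\tilde P_*$. We also have $|K|\le1/\tilde P_*$ and $|1-K\tilde P|\le\eta/\tilde P_*$. Hence $|1-KP|\le Z\eta/\tilde P_*\le Z^2\eta/P_*$. Consequently,

$$(\mathbb E|K|^2)^{1/2}\le2/P_*,\qquad\mathbb E|1-KP|\le4\eta/P_*. \tag{11}$$

*Step 5: estimate the sum in (6).* Define

$$k(B,B')=\sum_{I\text{ internal}}\iint_TK\,\big(\partial_1e_B\,\partial_2e_{B'}-\partial_2e_B\,\partial_1e_{B'}\big)\,dz_1dz_2,$$

and let $U=m^{-2}\sum_{i,j}k(X_i,Y_j)$, using the third negative sample. Below, we enlarge $T$ to $\gamma\times\gamma$ in absolute integrals. We apply (10) in one variable, (8) in the other, and then (9).

By (7), the mean of $U$ given $K$ is the sum in (6) with an extra factor $KP$ in each integrand. By (11), the expected absolute bias is at most

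$$4\eta\sum_I\iint\frac{|P_1||Q_2|+|P_2||Q_1|}{P_*}\,|dz_1||dz_2|\le8\eta\Lambda L.$$

For fixed bags $B,B'$, Minkowski's integral inequality and (11) give the following bounds in $L^2$ over the second sample:

$$\|\mathbb E_Xk(X,B')\|_2\le4\Lambda L,\qquad\|\mathbb E_Yk(B,Y)\|_2\le4(\Lambda+3)L,\qquad\|k(B,B')\|_2\le6L/\eta.$$

The last bound uses $|K|\le1/\eta$, (8) in both variables, and $\ell_I\le3$. The Hoeffding decomposition of a two-sample statistic now gives

$$\mathbb E\operatorname{Var}(U\mid K)\le\frac{(4\Lambda L)^2+(4(\Lambda+3)L)^2}m+\frac{(6L/\eta)^2}{m^2}\le\frac{C\Lambda^2L^2}m.$$

Thus $U$ estimates the sum in (6) with expected error at most $C\Lambda L/\sqrt m$.

*Step 6: estimate the root.* Use $e_B(z)=e^{-zD_B(\infty)}$, with $P,Q,R,K$ defined as before. Then $H_{\mathrm{root}}=-\int_\gamma PQ'\,dz$ and $P\cdot PQ'=PR'-P'R$. Let $U_0$ be the two-sample statistic with kernel

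$$\int_\gamma K\,(e_B\,\partial e_{B'}-e_{B'}\,\partial e_B)\,dz.$$

By (11), its expected absolute bias for $-H_{\mathrm{root}}$ is at most $4\eta\int_\gamma|Q'||dz|\le12\eta$. The three norms in Step 5 are now at most $2(\Lambda+3)$, $2(\Lambda+6)$, and $6/\eta$. Its expected error is therefore at most $C\Lambda/\sqrt m$.

*Step 7: invert.* The estimate $\hat H=-U_0-U$ has expected error at most $C|\lambda|\Lambda\log m/\sqrt m$. Lemma 1 and (5) give total error $C\Lambda\log^2m/\sqrt m$. □

## E Lower Bound for Entmax

We build two models with the same nuisance law, indexed by $\theta=\pm1$. Constants in $O(\cdot)$ may depend on $\alpha$, and $m$ is large.

*Step 1: counts that carry a phase.* Let $d=\lceil3\log m\rceil$ and $\omega=e^{2\pi i/3}$. Let $b$ be the law of a sum of $d$ independent uniform digits in $\{0,1,2\}$. Put $b_j(u)=\omega^{ju}b(u)$ for $j\in\{-1,0,1\}$, and $b^{(2)}=b*b$. The measures $b_{\pm1}$ have total mass zero.

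For one digit and $j\ne j'$, the coefficients of $b_j*b_{j'}$ have moduli $\frac19(1,1,0,1,1)$. For $d$ digits, it follows that

$$\|b_j*b_{j'}\|_1\le(4/9)^d,\qquad\|b_j*(v\,b_{j'}(v))\|_1\le d(4/9)^{d-1}\qquad(j\ne j'). \tag{12}$$

Both bounds are $O(m^{-2})$.

The second difference of $L\mapsto\sum_w(L-w)_+\omega^wb^{(2)}(w)$ at $L=2d$ has modulus $b^{(2)}(2d)$. This is at least $c/\sqrt d$ by the local central limit theorem. We can therefore fix $L\in\{2d-1,2d,2d+1\}$ such that

$$\psi(w)=(1-w/L)_+,\qquad\chi=\sum_w\psi(w)\omega^wb^{(2)}(w)$$

satisfy $|\chi|\ge cd^{-3/2}$.

*Step 2: scores and cascades.* Choose $f_0>0$ with $\varphi(f_0)=1/L$. Put $h=f_0/m^2$ and $\Gamma=\lceil\max\{m^4,1/\varphi(h)\}\rceil$. Since $1/\varphi(h)=Lm^{2/(\alpha-1)}$, we have $\log\Gamma=O(\log m)$.

Suppose first that $n<\Gamma^2$, so that $\log n=O(\log m)$. Take $X=\{0\}$. Let $S$ be one instance of very large score with probability $\frac12\pm\frac1{8\sqrt m}$, and empty otherwise. The two-point inequality gives error $c/\sqrt m$, which suffices.

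Now assume $n\ge\Gamma^2$, and put

$$J=\big\lfloor\min\{m^{1/4},\ \log n/\log\Gamma-1\}\big\rfloor\ge1.$$

*Level $j$* means the score $-jh$. A *cascade started at level $l$* places, at each level $j=l,\dots,J$, an independent number of instances that is uniform on $\{\Gamma^{j-l+1},\dots,2\Gamma^{j-l+1}-1\}$.

A *state* is either $\emptyset$ or a pair $(l,N)$ with $1\le l\le J$ and $N\ge1$. State $(l,N)$ produces $\min\{N,m\}$ independent cascades started at level $l$, and state $\emptyset$ produces none.

The nuisance bag contains $U$ instances of score $f_0$, the cascades of a state $\sigma$, and $\Gamma$ instances at level $J+1$. The evidence bag contains $V$ instances of score $f_0$ and the cascades of a state $\sigma'$. We will have $U,V\le2d$, so

$$|Y|\le4d+\Gamma+4mJ\Gamma^J\le\Gamma^{J+1}\le n.$$

*Step 3: opposite rotations.* Put $\delta=m^{-1/4}/4$. Define a probability measure $\pi$ and a complex measure $\mu$ on states by

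$$\pi(\emptyset)=\frac12,\quad\pi(l,N)=\frac1{2J(e-1)N!},\qquad\mu(\emptyset)=\delta e^{iJ},\quad\mu(l,N)=\delta e^{il}\frac{(-i)^N}{N!}.$$

Then $|\mu|\le\pi$. Level $l$ has $\mu$-mass $\delta(e^{i(l-1)}-e^{il})$. Hence the states with no cascade started at a level $\le l$ have mass $\delta e^{il}$, and the total mass is $\delta$.

Among states with no start before level $l$, the number of starts at level $l$ has generating function

$$\delta e^{il}e^{-iz}\ \text{ under }\mu,\qquad\delta e^{-il}e^{iz}\ \text{ under }\bar\mu. \tag{13}$$

The *combined state* of $(\sigma,\sigma')$ records the earliest starting level and the total $N$ at that level. The product of the functions in (13) is the constant $\delta^2$. Therefore, under $\mu\otimes\bar\mu$, the combined state has mass $\delta^2$ at $\emptyset$ and zero elsewhere.

Let $\varrho(\sigma,\sigma')$ be the fraction of the earliest starts that belong to $\sigma'$, with $\varrho(\emptyset,\emptyset)=0$. Since $\int_0^1z^N\,d(z^{N'})=N'/(N+N')$, (13) gives

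$$\int\varrho\,d(\mu\otimes\bar\mu)=\sum_{l=1}^J\delta^2\int_0^1e^{-iz}\,d(e^{iz})=iJ\delta^2. \tag{14}$$

For a complex number $\beta$ of modulus one, let $(U,\sigma)$ and $(V,\sigma')$ be independent, with probability laws

$$b(u)\big[\pi+\operatorname{Re}(\omega^u\mu)\big],\qquad b(v)\big[\pi+\theta\operatorname{Re}(\beta\omega^v\bar\mu)\big].$$

Expand their product into terms $b_j(u)b_{j'}(v)$ times measures of norm at most one. The terms with $j=j'$ sum to

$$b(u)b(v)\Big[\pi\otimes\pi+\frac\theta2\operatorname{Re}\big(\beta\omega^{u+v}\mu\otimes\bar\mu\big)\Big]. \tag{15}$$

Put $W=U+V$. By (12), the other terms change the law of $(W,\sigma,\sigma')$ by $O(m^{-2})$. They also change the mean of $V/\max\{L,W\}$ by $O(m^{-2})$. States with $N>m$ have probability $O(m^{-2})$.

*Step 4: the shares differ.* The first occupied level $l$ holds at least $\Gamma\ge1/\varphi(h)$ instances. The threshold in (1) is therefore at most $(l+1)h$, and all later levels get zero weight.

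If $W\ge L$, the instances of score $f_0$ take all the weight. If $W<L$, the threshold lies in $(0,(J+2)h]$. Each of these instances then has weight $(1+O(1/m))/L$, and level $l$ takes the rest. Cascades with the same start are exchangeable, so

$$A_\theta=\mathbb E\frac V{\max\{L,W\}}+\mathbb E\big[\psi(W)\varrho\big]+O(1/m).$$

Evaluate both terms under (15). Symmetry in $u,v$ lets us replace the first integrand by $(1-\psi(W))/2$. Using (14) and $\sum_w\omega^wb^{(2)}(w)=0$, we obtain

$$A_{+1}-A_{-1}=\delta^2\operatorname{Re}\big(\beta\chi(iJ-\tfrac12)\big)+O(1/m).$$

Choose $\beta$ to maximize the real part. Then

$$A_{+1}-A_{-1}\ge\frac{cJ}{\sqrt m\,(\log m)^{3/2}}. \tag{16}$$

*Step 5: the observations are close.* Suppose that the earliest cascades start at level $l$. Later cascades add at most $2m\Gamma^{j-l}$ instances at level $j$. An earliest cascade contributes a count that is uniform on $\Gamma^{j-l+1}$ consecutive integers there. Deleting the later cascades thus changes the law of $Y$ by at most $2mJ/\Gamma=O(m^{-2})$ in total variation.

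Up to this error, $Y$ is generated from $W$ and the combined state by a mechanism that does not depend on $\theta$. By Step 3, this pair has a law within $O(m^{-2})$ of

$$b^{(2)}(w)\Big[\pi^{(2)}+\frac{\theta\delta^2}2\operatorname{Re}(\beta\omega^w)\mathbf 1_{\emptyset}\Big].$$

Here, $\pi^{(2)}$ is the law of the combined state under $\pi\otimes\pi$, and $\pi^{(2)}(\emptyset)=1/4$. The likelihood ratio to the version with $\theta=0$ lies within $2\delta^2$ of one, so the KL divergence is at most $4\delta^4$.

By Pinsker's inequality, the two samples of $m$ positive bags are at distance at most $2\sqrt{2m}\,\delta^2+O(1/m)<1/2$. The negative bags have identical laws. The two-point inequality, (16), and $J\ge c_\alpha\min\{m^{1/4},\log n\}/\log m$ complete the proof of Theorem 2. □

## F Contextual Rules

### F.1 Proof of Theorem 3

Put $L=10^4m^2$ and $N=10^4mL$. For each $j\le L$, there is an *anchor* $j$ and a *token* $j$, both embedded as the $j$-th coordinate vector. Give anchors a salience high enough that entmax selects only the anchor in any bag containing exactly one.

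Draw a table $a\in\{0,1\}^L$ uniformly, once for the whole dataset. Given $a$, a nuisance bag chooses a uniform index $i$. It contains anchor $i$ and $a_i$ copies of token $i$. For each $j\ne i$, it contains an independent number of copies of token $j$, uniform on $\{0,\dots,N-1\}$.

The evidence is deterministic given $a$. In the first model, it contains one copy of each token. In the second, it contains $2-2a_j$ copies of token $j$. Bags have size at most $1+L(N+2)\le n$ when $c$ is small.

The proxy is the $i$-th coordinate vector. Instances with other indices have total weight at most $ne^{-1/\tau}\le1/n$. Let $\bar a$ be the mean of the table. Up to $1/n$, the two shares are

$$\tfrac12(1-\bar a)+\tfrac13\bar a\qquad\text{and}\qquad\tfrac23(1-\bar a).$$

Their mean absolute deviations from $5/12$ and $1/3$ are at most $1/(3\sqrt L)+1/n<0.004$.

Delete from each positive bag the evidence tokens with $j\ne i$. This changes the data law by at most $2mL/N$. Except with probability $2m^2/L$, the $2m$ sampled indices are distinct. On that event, the table entries in the remaining data are independent fair bits. The count of token $i$ is then uniform on $\{0,1\}$ in a negative bag and on $\{1,2\}$ in a positive bag, in both models.

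Averaged over $a$, the two data laws are thus at distance at most $10^{-3}$. Every estimator has average error at least $0.999/24-0.004>1/30$. Some fixed table and model give at least this error. □

### F.2 Proof of Theorem 4

**Upper bound.** For a bag $B$, let $B^\downarrow=\sum_{I\subseteq B}\delta_I$, where $I$ runs over subsets of positions. Under convolution by bag union, $\mathbb EY^\downarrow=\mathbb EX^\downarrow*\mathbb ES^\downarrow$. On bags of size at most $k$, this gives

$$\mathbb ES^\downarrow=\mathbb EY^\downarrow*\sum_{j=0}^k(-1)^j\big(\mathbb EX^\downarrow-\delta_\emptyset\big)^{*j}.$$

Take negative bags $X_0,\dots,X_k$ and one positive bag $Y$. Put $g(B)=\sum_{s\in B}w(s\mid X_0+B)\in[0,1]$. Möbius inversion writes $g(B)=\sum_{I\subseteq B}\tilde g(I)$, with $|\tilde g(I)|\le2^{|I|}$. Hence

$$\sum_{j=0}^k(-1)^j\sum\tilde g(I_0+\dots+I_j)$$

is unbiased for $A(w)$. Here, the inner sum is over $I_0\subseteq Y$ and nonempty $I_i\subseteq X_i$ for $1\le i\le j$, with total size at most $k$.

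Each term corresponds to a distinct subset of size at most $k$ among at most $(k+1)n$ instances. There are at most $(2en)^k$ such subsets, so the statistic is bounded by $(4en)^k$. Averaging over $\lfloor m/(k+1)\rfloor$ independent groups proves (1). The bound is trivial if $m\le k$.

**Lower bound.** Put $r=\lfloor(k-1)/2\rfloor\ge k/4$, $\nu=\lfloor n/k\rfloor-3$, and $q=40r\nu$. For small $c$, the hypothesis implies $\nu\ge n/(2k)$.

*Step 1: construction.* There are two families, labeled $0$ and $1$, of $r$ *registers* each. Every register has its own copy of $\mathbb Z_q$ as instance types. There are also two sign types $\pm1$, a star, and a dummy.

The nuisance draws an independent fair bit $\sigma_g$ for each register $g$. It puts in that register $\nu$ uniform elements conditioned to sum to $\sigma_g$. It also contains the dummy and $\nu$ uniform signs conditioned to have product $s=(-1)^{\sum_g\sigma_g}$. Finally, it draws a fair bit $a$, adds one uniform element to each register of family $a$, and adds a star if $a=1$.

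The evidence draws a fair bit $b$, adds one uniform element to each register of family $b$, and adds a star if $b=1$. In model $\theta=\pm1$, it also contains $r$ uniform signs conditioned to have product $s'=\theta(-1)^b$. Thus $|S|\le k$ and $|Y|\le n$.

*Step 2: the rule.* If $a\ne b$, there is exactly one star, and each register has one extra element. Decode $\hat\sigma_g=0$ when the register's sum equals one of its elements, and $\hat\sigma_g=1$ otherwise. This is correct if $\sigma_g=0$, and fails with probability at most $\nu/q$ if $\sigma_g=1$. With probability at least $19/20$, the product of all signs times $(-1)^{\sum_g\hat\sigma_g}$ therefore equals $s'$.

The rule puts all weight on the star if there is exactly one star and this decoded value is $-1$. Otherwise, it puts all weight on the dummy. A lone star is evidence exactly when $(a,b)=(0,1)$. Hence $A_{+1}\ge19/80$ and $A_{-1}\le1/80$.

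*Step 3: indistinguishability.* Given $a\ne b$, the sign $s'$ is uniform and independent of the registers and their bits. The law of $Y$ then does not depend on $\theta$.

Now fix $a=b$, and list each block in random order. Given $\sigma$, the density of the signs $x\in\{\pm1\}^{\nu+r}$ relative to the uniform law is the average, over $r$-subsets $I$, of

$$\Big(1+s\prod_{i\notin I}x_i\Big)\Big(1+s'\prod_{i\in I}x_i\Big).$$

Its $\theta$-dependent part is

$$s'\operatorname{avg}_I\prod_{i\in I}x_i+ss'\prod_ix_i.$$

By orthogonality, the first term has $L^1$ norm at most $\binom{\nu+r}r^{-1/2}\le(r/\nu)^{r/2}$.

Let $\mu_{g,0},\mu_{g,1}$ be the laws of register $g$ given its bit. After multiplying by the register laws and averaging over $\sigma$, the second term has norm $\prod_g\frac12\|\mu_{g,0}-\mu_{g,1}\|_1$.

The $r$ registers of family $a$ have two extra elements. Each has density

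$$\operatorname{avg}_{|I|=2}\ q\,\mathbf 1\Big\{\sum_{i\notin I}y_i=\sigma_g\Big\}$$

relative to the uniform law on $\mathbb Z_q^{\nu+2}$. The indicators are pairwise independent, because each sum contains a coordinate missing from the other. The density is therefore within $\sqrt{2q}/\nu=\sqrt{80r/\nu}$ of one in $L^1$. The remaining factors of the product are at most one.

The two laws of $Y$ are thus at distance at most

$$2(80r/\nu)^{r/2}\le2(80k^2/n)^{k/8}.$$

For small $c$, the two samples are at distance at most $1/2$. The two-point inequality proves (2). □

**Remark 1 (From estimation to learning).** In each lower-bound construction, add a reference instance to the nuisance. Add another to the evidence, independently, with probability midway between the two shares. Choose both so that the original rule gives them zero or negligible weight. A second rule selects the evidence reference when it is present and the nuisance reference otherwise. Its share is the midpoint in both models, so choosing the better rule distinguishes them. The lower bounds therefore hold, up to constants, for the share lost when selecting between two rules.
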